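# Short Proofs of Throughput and Asymptotic Delay Optimality for Hybrid Scheduling over I.I.D. ON-OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit downlink scheduling in a cell with $n$ users and $n$ i.i.d. ON-OFF channels. Ji, Gupta, Lin, and Shroff showed that their DWM-$n$-MWS policy, which takes $O(n^{2.5}\log n)$ time per slot, is optimal in two senses. For each fixed $n$, it is throughput-optimal under Markov arrivals. As $n\to\infty$, it maximizes the decay-rate of the steady-state delay-violation probability, provided that the arrivals are bounded, are i.i.d. across users, can stay at their peak rate, and obey a large-deviations bound in time. We give a shorter proof of this theorem under the same assumptions. For delay, we count the slots in which the connectivity graph expands well, and we need no auxiliary policies. For throughput, we subtract a virtual backlog from each queue and compute a one-slot drift, and we need no fluid limits. Both arguments cover the full classes of policies in the original work.

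## I. Introduction

A wireless scheduler should support every feasible load, keep delays short, and be fast enough to run in each time-slot. For a multi-channel downlink with i.i.d. ON-OFF links, Ji, Gupta, Lin, and Shroff [1] showed that these goals are compatible. Their DWM-$n$-MWS policy first matches the $n$ oldest packets to channels. It then gives each unused channel to the connected user who has waited longest. The policy is easy to describe, but its analysis is long. This leads to our question: *can its optimality be read directly from the way it treats the oldest packets?*

We first review the delay analyses. Bodas et al. [2] studied queue overflow in the many-channel many-user regime using perfect matchings in random bipartite graphs. Sharma and Lin [3] turned to packet delay. They introduced Frame Based Scheduling (FBS), which serves frames of slightly fewer than $n$ packets with nearby arrival times. The proof in [1] shows that every Oldest Packets First (OPF) policy dominates both FBS and a perfect-matching policy. It then analyzes these two policies with lemmas from [2], [3], and treats unit arrivals and certain critical interval lengths as separate cases. The later analyses that we know of also pass through frame-based policies. They concern a greedy scheduler [4] and time-correlated channels [5].

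For throughput, [1] follows the fluid-limit method of Andrews et al. [6]. This requires convergence of scaled sample paths, a fluid form of Little's law, and a criterion for transferring stability back to the Markov chain. Drift arguments go back to Tassiulas and Ephremides [7], and have been applied to delay-based policies in other settings [8], [9]. The obstacle here is that the arrivals form countable-state Markov chains with only a finite mean.

Our contributions are as follows. The assumptions, which are those of [1], are listed in Section II.

First, we prove the delay optimality of OPF policies (Assumptions 2–4) by one counting argument. We call a slot *good* if its connectivity graph has large minimum degree and no large empty rectangle. Two union bounds show that a bad slot is exponentially as rare as a disconnected user. We then bound the number of good slots that can precede a delay violation. Unit arrivals and critical lengths need no separate treatment, and the optimal rate-function becomes a single infimum.

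Second, we prove the throughput optimality of the Maximum Weight in the Fluid limit (MWF) policies of [1] (Assumptions 1 and 4) by a one-slot drift. Subtracting a virtual backlog from each queue removes the random arrivals from the drift altogether.

Finally, we check that DWM-$n$-MWS belongs to both classes, which gives the main theorem of [1].

Several ingredients are borrowed. The policies, the two sufficient conditions, and the way they are combined are from [1]. The events behind the upper bound, the grouping of packets by arrival time, and the split into short and long intervals are from [1], [3]. An $o(n)$ loss of service per slot is also allowed in [4]. Our virtual backlog is Loynes's supremum [10], used in the spirit of perturbed Lyapunov functions [11], and norms serve as Lyapunov functions in, for example, [12]. We use no lemma of [1]–[6]. Apart from textbook results, we rely only on the running time of the matching routine [13] that the policy calls.

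## II. System Model

There are $n$ FIFO queues $Q_1,\dots,Q_n$ and $n$ servers. Packets arrive at the beginning of a slot and leave at its end. In slot $t$, server $j$ can transmit one packet from one queue $i$ with $C_{i,j}(t)=1$. We then say that $i$ and $j$ are *connected*. Several servers may work on the same queue. The scheduler sees the current connectivity but not the future.

Let $A_i(t)$ be the number of arrivals to $Q_i$ in slot $t$. Write $A_i(u,t)=\sum_{\tau=u}^tA_i(\tau)$, $A(t)=\sum_iA_i(t)$, and $A(u,t)=\sum_iA_i(u,t)$. Just after the arrivals of slot $t$, let $Q_i(t)$ be the length of $Q_i$. Let $Z_{i,l}(t)$ be the delay of its $l$-th packet, or $0$ if there is no such packet. The head-of-line (HOL) delay is $W_i(t)=Z_{i,1}(t)$, and $W(t)=\max_iW_i(t)$.

A packet has *rank* $x$ if it is the $x$-th arrival to its queue in its arrival slot. As in [1], one packet is *older* than another if it arrived in an earlier slot, with ties broken by smaller rank and then by smaller queue index. A *layer* consists of all packets with a given arrival slot and a given rank. It contains at most one packet from each queue.

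The first assumption is used for throughput, the next two for delay, and the last for both.

**Assumption 1.** The processes $A_i(\cdot)$ are independent, irreducible, positive recurrent Markov chains, and $A_i(1,t)/t\to\lambda_i<\infty$ almost surely.

**Assumption 2.** There is an integer $L\ge1$ such that $A_i(t)\le L$ always, and $\mathbb P(A_i(1,t)=Lt)>0$ for every $t\ge1$.

**Assumption 3.** The processes $A_i(\cdot)$ are i.i.d. across users and stationary. Their law does not depend on $n$, and their mean is $p<1$. For all $\epsilon,\delta>0$ there are positive constants $T_B,N_B,I_B$, depending on $(\epsilon,\delta)$, such that for $t\ge T_B$ and $n\ge N_B$,
$$\mathbb P\Big(\sum_{\tau=1}^t\mathbb 1_{\{|A(\tau)-pn|>\epsilon n\}}>\delta t\Big)<e^{-ntI_B}.$$

**Assumption 4.** The variables $C_{i,j}(t)$ are i.i.d. Bernoulli with parameter $q\in(0,1)$, and are independent of the arrivals.

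We have spelled out a few conditions that [1] uses tacitly, such as $p<1$ and the independence of channels and arrivals.

For throughput, $n$ is fixed. The *state* lists the delays and ranks of the packets in each queue, together with the current connectivity. Policies are fixed, possibly randomized, functions of the state. Since $A_i(t)$ is the number of packets of delay zero in $Q_i$, the state is a countable Markov chain. As in [1], [6], the system is *stable* if some finite set of positive recurrent states is reached almost surely from every initial state.

Let $\Lambda^*$ be the set of rate vectors that some policy can stabilize. A policy is *throughput-optimal* if it stabilizes every $\lambda$ in the interior of $\Lambda^*$. Such a vector has positive entries, and Appendix A records the only other fact about it that we need.

For delay, we take the system to be in steady state, as [1] does. For an integer $b\ge0$, the *rate-function* of a policy is
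$$I(b)=\lim_{n\to\infty}-\frac1n\log\mathbb P(W(0)>b).$$
A policy is *rate-function delay-optimal* if, for every $b$, this limit exists and no policy has a larger upper limit.

## III. An Upper Bound on the Rate-Function

Let $I_X=\log\frac1{1-q}$. For an integer $t\ge1$ and real $x$, let
$$I_A(t,x)=\sup_{\theta>0}\big[\theta(t+x)-\log\mathbf E\,e^{\theta A_1(1,t)}\big].$$
Call a pair of integers $(t,c)$ *admissible* if $t\ge1$, $0\le c\le b+1$, and $t+b-c<Lt$. Define
$$I^*(b)=\inf_{(t,c)\text{ admissible}}\big[I_A(t,b-c)+cI_X\big].\tag{1}$$
The pair $(1,b+1)$ is admissible and $I_A(1,-1)=0$, so $I^*(b)\le(b+1)I_X$.

**Theorem 1.** *Under Assumptions 2–4, every policy satisfies, for every integer $b\ge0$,*
$$\limsup_{n\to\infty}-\frac1n\log\mathbb P(W(0)>b)\le I^*(b).$$

The pair $(t,c)$ describes a burst of arrivals lasting $t$ slots, and a queue that is later disconnected for $c$ slots. The proof is in Appendix B.

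The quantity $I^*(b)$ equals the bound $I_0^*(b)$ of [1]. For $L=1$, only $c=b+1$ is admissible, and both are $(b+1)I_X$. For $L>1$, the cases $c=b+1$ and $c\le b$ give the first two of the three terms in [1]. The third is a minimum of values $I_A(t,b-c)+(c+1)I_X$ with $(L-1)t=b-c>0$. It is redundant, because the admissible pair $(t,c+1)$ gives a value that is no larger.

## IV. Sufficient Conditions

### A. Rate-function Delay Optimality

**Definition 1** ([1]). A policy is an **OPF policy** if, in each slot and for each $k\le n$, it serves the $k$ oldest packets whenever they can be served simultaneously.

**Theorem 2.** *Under Assumptions 2–4, every OPF policy has rate-function $I^*(b)$ for every integer $b\ge0$, and is therefore rate-function delay-optimal.*

The proof, in Appendix C, rests on two lemmas. Set
$$s=\lceil n^{2/3}\rceil,\qquad h=\lceil n^{1/6}\rceil,\qquad d=Lhs,$$
and take $n$ large enough that $d<n$. Call a slot **good** if both of the following hold, and **bad** otherwise:

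1. every queue is connected to at least $d$ servers, and every server to at least $d$ queues;
2. among any $s$ queues and any $s$ servers, some queue is connected to some server.

Goodness depends only on the channels. Hence slots are bad independently of one another and of the arrivals, with a common probability $\beta_n$.

**Lemma 3.** *Under Assumption 4, $\beta_n\le e^{-nI_X+o(n)}$. In a good slot, each of the following can be served simultaneously:*

*(a) any set of at most $n-s$ packets with at most $Lh$ from each queue;*

*(b) any set of packets with at most one from each queue.*

Thus, in a good slot, an OPF policy either serves $n-s$ packets or clears the oldest $h$ slots' worth of arrivals. It also always finishes the oldest layer. The next lemma adds up this progress. Let $\sigma$ be the least integer $t\ge1$ such that $W(-t-b)<t/h$.

**Lemma 4.** *Suppose that Assumption 2 holds, that an OPF policy is used, that $W(0)>b$, and that $\sigma=t$. Let $G$ be the number of good slots in $[-t-b,-1]$, and let $A=A(-t-b,-b-1)$. Then*
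$$(n-s)G\le A+(L+2)nt/h.\tag{2}$$
*If $t\le h$, then moreover*
$$(n-s)G\le A\qquad\text{and}\qquad G<Lt.\tag{3}$$

The lemmas are proved in Appendices D and E. With $c$ bad slots we have $G=t+b-c$, so $G<Lt$ is exactly the constraint in (1). This is why no critical lengths arise. Since $h\to\infty$, each fixed $t$ is eventually covered by (3), and there is no frame parameter to tune.

### B. Throughput Optimality

Let $\Gamma_j(t)$ be the set of queues that have the largest HOL delay among those connected to server $j$ in slot $t$.

**Definition 2** ([1]). A policy is an **MWF policy** if there is an integer $M\ge1$ such that the following holds for every slot $t$ and server $j$. Whenever $r\in\Gamma_j(t)$ and $Q_r(t)\ge M$, server $j$ is allocated to a connected queue $i$ with
$$W_i(t)\ge Z_{r,M}(t).\tag{4}$$

**Theorem 5.** *Under Assumptions 1 and 4, every MWF policy is throughput-optimal.*

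The proof is in Appendix F, and the idea is as follows. Feed the arrivals of user $i$ to a virtual queue that drains at the constant rate $\lambda_i+\epsilon$. The excess $X_i$ of the real backlog over the virtual one grows by at most $\lambda_i+\epsilon$ per slot, however bursty the arrivals are. In most slots, $X_i/\lambda_i$ is also close to the delays of the first $M$ packets of $Q_i$. Hence (4) makes the policy an approximate MaxWeight rule for $X$, and the usual drift computation applies.

## V. Hybrid Policies

**Definition 3** ([1]). A **hybrid OPF-MWF policy** has two stages in each slot. Stage 1 applies an OPF policy to the $n$ oldest packets only. Stage 2 allocates the remaining servers so that each satisfies the condition of Definition 2, for some fixed $M$.

**Theorem 6.** *Under Assumption 4, every hybrid OPF-MWF policy is throughput-optimal if Assumption 1 holds, and is rate-function delay-optimal if Assumptions 2 and 3 hold.*

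The proof is in Appendix G.

The **DWM-$n$-MWS policy** of [1] works as follows.

1. Take the $n$ oldest packets, or all packets if there are fewer. Give them positive weights, with older packets strictly heavier. (The weights in [1] are one such choice.) Join each packet to the servers connected to its queue, and serve a matching that maximizes the total weight of the matched packets.
2. Allocate each remaining server to a connected queue whose HOL delay after stage 1 is largest, breaking ties by the smallest index.

We can now state the main result, which is Theorem 10 of [1].

**Theorem 7.** *DWM-$n$-MWS is a hybrid OPF-MWF policy. Hence it is throughput-optimal under Assumptions 1 and 4, and rate-function delay-optimal under Assumptions 2–4. It can be implemented in $O(n^{2.5}\log n)$ time per slot.*

The proof is in Appendix H.

## VI. Conclusion

We have reproved the main theorem of [1], together with both of its sufficient conditions. Delay optimality reduces to Hall's theorem and a count of good slots, and throughput optimality to a one-slot drift. Both arguments use the independence of the channels over time. It would be interesting to see whether they can be adapted to the correlated channels of [5].

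## Appendix A. The Optimal Throughput Region $\Lambda^*$

Let $\lambda'\in\Lambda^*$ and $w\in[0,\infty)^n$. Under any policy,
$$\sum_iw_iQ_i(T)\ge\sum_iw_iA_i(1,T)-\sum_{t=0}^{T-1}\sum_j\max_iw_iC_{i,j}(t).$$
Under a stabilizing policy, the left side is almost surely bounded along some sequence $T\to\infty$. Dividing by $T$ and using the strong law gives $\sum_iw_i\lambda_i'\le\sum_j\mathbf E\max_iw_iC_{i,j}(0)$.

If $\lambda$ is interior to $\Lambda^*$, we may take $\lambda'_i=\lambda_i+\gamma$ for some $\gamma>0$. Thus
$$\sum_j\mathbf E\max_iw_iC_{i,j}(0)\ge\sum_i(\lambda_i+\gamma)w_i\qquad\text{for all }w\in[0,\infty)^n.\tag{5}$$

## Appendix B. Proof of Theorem 1

For fixed $t$, the variable $A(1,t)$ is a sum of $n$ bounded i.i.d. terms. Cramér's theorem [14, Sec. 2.2] states that $-\frac1n\log\mathbb P(A(1,t)\ge n(t+x))\to I_A(t,x)$ for every real $x$.

The function $I_A(t,\cdot)$ is convex and nonnegative. For $t+x\le Lt$ it is at most $-\log\mathbb P(A_1(1,t)=Lt)$, which is finite. It is therefore continuous where $t+x<Lt$. By monotonicity of the probability in the threshold,
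$$-\frac1n\log\mathbb P\big(A(1,t)\ge n(t+x)+o(n)\big)\to I_A(t,x)\qquad\text{if }t+x<Lt.\tag{6}$$

Now fix an admissible pair $(t,c)$, and suppose that $A(-t-b,-b-1)\ge n(t+b-c)+1$. At most $n(t+b-c)$ packets leave in slots $-t-b,\dots,-c-1$. So one of these arrivals is still present at the beginning of slot $-c$. Choose the oldest such packet.

Conditionally on the past, its queue is disconnected from all servers in slots $-c,\dots,-1$ with probability $e^{-ncI_X}$. In that case $W(0)>b$. Hence
$$\mathbb P(W(0)>b)\ge e^{-ncI_X}\,\mathbb P\big(A(1,t)\ge n(t+b-c)+1\big).$$
Apply (6) and take the infimum over $(t,c)$. ∎

## Appendix C. Proof of Theorem 2

By stationarity, $\mathbb P(\sigma>t)\le\mathbb P(W(0)\ge t/h)\to0$ as $t\to\infty$, so $\sigma$ is almost surely finite. Thus $\mathbb P(W(0)>b)=\sum_{t\ge1}\mathbb P(E_t)$, where $E_t=\{W(0)>b,\ \sigma=t\}$.

**Part 1: fixed $t$.** Take $n$ so large that $h\ge t$. Split according to the number $c=t+b-G$ of bad slots in $[-t-b,-1]$. By (3) and independence,
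$$\mathbb P(E_t)\le\sum_{\substack{0\le c\le t+b\\ t+b-c<Lt}}\binom{t+b}{c}\beta_n^{\,c}\;\mathbb P\big(A(1,t)\ge(n-s)(t+b-c)\big).$$
If $c\le b+1$, then $(t,c)$ is admissible. By Lemma 3 and (6), the corresponding term decays at rate at least $cI_X+I_A(t,b-c)\ge I^*(b)$. If $c>b+1$, the factor $\beta_n^c$ alone decays at rate at least $(b+1)I_X\ge I^*(b)$. Therefore $\mathbb P(E_t)\le e^{-nI^*(b)+o(n)}$.

**Part 2: large $t$.** Let $\delta=(1-p)/(L+3)$, and call a slot $\tau$ *heavy* if $A(\tau)>(p+\delta)n$. Suppose that $[-t-b,-b-1]$ contains at most $\delta t$ bad slots and at most $\delta t$ heavy slots. Then
$$G\ge(1-\delta)t\qquad\text{and}\qquad A\le(p+\delta+L\delta)nt=(1-2\delta)nt.$$
On $E_t$, inequality (2) would then give
$$(1-s/n)(1-\delta)\le1-2\delta+(L+2)/h.$$
This does not involve $t$, and it is false for large $n$. So $E_t$ forces more than $\delta t$ bad slots or more than $\delta t$ heavy slots in that interval.

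Apply Assumption 3 with $\epsilon=\delta$, and put $\kappa=\min\{\delta I_X/2,\,I_B\}$. For all large $n$, uniformly in $t\ge T_B$,
$$\mathbb P(E_t)\le2^t\beta_n^{\delta t}+e^{-ntI_B}\le2e^{-\kappa nt}.$$

Finally, fix an integer $T\ge\max\{T_B,\,I^*(b)/\kappa\}$. Use Part 1 for the finitely many $t<T$, and sum the geometric series for $t\ge T$. This gives $\mathbb P(W(0)>b)\le e^{-nI^*(b)+o(n)}$. Theorem 1 gives the matching bound. ∎

## Appendix D. Proof of Lemma 3

If a queue or server has fewer than $d$ connections, then some $n-d$ of its links are OFF. Union bounds for the two conditions give
$$\beta_n\le2n\binom nd(1-q)^{n-d}+4^n(1-q)^{s^2}.$$
The first term is $e^{-nI_X+o(n)}$ because $d\log n=o(n)$. The second is negligible because $s^2\ge n^{4/3}$.

By Hall's theorem, a set of packets can be served simultaneously if every nonempty subset $P$ is connected to at least $|P|$ servers. Suppose that $P$ occupies $k$ queues.

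(a) If $k<s$, then $|P|\le Lhs=d$, and any one of these queues has at least $d$ connections. If $k\ge s$, then fewer than $s$ servers miss all $k$ queues. So $P$ is connected to more than $n-s\ge|P|$ servers.

(b) Here $|P|=k$, and (a) covers $k\le n-s$. If $k>n-s$, then every server is connected to one of the $k$ queues, since it has at least $d\ge s$ connections. ∎

## Appendix E. Proof of Lemma 4

Call a packet *early* if it arrived no later than slot $-b-1$. Every slot $\tau\in[-t-b,-1]$ leaves an early packet unserved. For $\tau\ge-b-1$, this follows from $W(0)>b$. For $\tau<-b-1$, the minimality of $\sigma$ gives $W(\tau+1)>0$.

For $\tau\in[-t-b,0]$, let $F(\tau)=\tau-W(\tau)$ be the arrival slot of the oldest packet present. In a good slot $\tau\le-1$, consider the packets present that arrived before slot $F(\tau)+h$. They are the oldest in the system, and each queue holds at most $Lh$ of them. By Lemma 3(a) and the OPF property, one of two things happens.

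- There are at most $n-s$ of them, and all are served. Then $F(\tau+1)\ge F(\tau)+h$, and we call the slot a *jump*.
- There are more, and the $n-s$ oldest are served. These are all early, because they are older than the early packet left unserved.

Put $V=W(-t-b)$, so that $V<t/h$. The function $F$ is nondecreasing, starts at $-t-b-V$, and ends at $F(0)\le-b-1$. So there are at most $(t-1+V)/h\le2t/h$ jumps. At most $A+LnV$ early packets are ever present during the interval. Therefore
$$(n-s)(G-2t/h)\le A+Lnt/h,$$
which implies (2).

Now let $t\le h$. Then $V=0$ and there are no jumps, so $(n-s)G\le A$. Moreover, the early packets present during the interval arrived in $[-t-b,-b-1]$, so they lie in at most $Lt$ layers. By Lemma 3(b) and the OPF property, each good slot finishes the oldest unfinished layer, which is one of these. At least one of these layers is still unfinished at time $0$. Hence $G<Lt$. ∎

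## Appendix F. Proof of Theorem 5

Fix an MWF policy with constant $M$, a vector $\lambda$ interior to $\Lambda^*$, and $\gamma$ as in (5). Let $0<\epsilon\le\frac12\min\{\gamma,\lambda_1,\dots,\lambda_n\}$; its value is chosen below.

Start at slot $0$ from an arbitrary state. For $\tau\le0$, let $A_i(\tau)$ count the initial packets of $Q_i$ that arrived in slot $\tau$. For $t\ge0$, define the virtual backlog and the burstiness by
$$B_i(t)=\max_u\big[A_i(u,t)-(\lambda_i+\epsilon)(t-u+1)\big],$$
$$R(t)=\max_{i,u}\big[\,|A_i(u,t)-\lambda_i(t-u+1)|-\epsilon(t-u+1)\big],$$
where $-W(0)\le u\le t+1$. The choice $u=t+1$ gives zero, so $0\le B_i(t)\le R(t)$.

The upper and lower *densities* of a set of slots are the upper and lower limits, as $T\to\infty$, of the fraction of $\{1,\dots,T\}$ that it occupies.

**Lemma 8.** *For each $\delta>0$ there is a constant $\rho\ge0$, independent of the initial state, such that $\{t:R(t)>\rho\}$ almost surely has upper density at most $\delta$.*

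*Proof.* Let $\tilde A_i$ be the two-sided stationary version of the $i$-th arrival chain, which is ergodic. Put
$$\tilde R_i(t)=\sup_{k\ge0}\big[\,|\tilde A_i(t-k+1,t)-\lambda_ik|-\epsilon k\big].$$
Birkhoff's theorem [15] says that time averages of an integrable function of a stationary ergodic process converge almost surely to its mean. Applied backward in time, it shows that $\tilde R_i(0)$ is finite. Choose $\rho$ with $\sum_i\mathbb P(\tilde R_i(0)>\rho)\le\delta$. Applied forward in time, it shows that $\{t:\max_i\tilde R_i(t)>\rho\}$ almost surely has upper density at most $\delta$.

This remains true after conditioning on any values of the $\tilde A_i(0)$, since that event has positive probability. We may therefore identify $\tilde A_i$ with the actual arrivals from slot $1$ on. The terms of $R(t)$ with $u\ge1$ are then at most $\max_i\tilde R_i(t)$. The finitely many terms with $u\le0$ tend to $-\infty$ by the strong law. ∎

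Let $D_i(t)$ be the number of departures from $Q_i$ in slot $t$. With the norm $\|x\|=(\sum_ix_i^2/\lambda_i)^{1/2}$, define
$$X_i(t)=\max\{Q_i(t)-B_i(t),0\},\qquad w_i(t)=X_i(t)/\lambda_i,\qquad U(t)=\|X(t)\|.$$
We omit the argument $t$ when it is clear.

**Lemma 9.** *There is a constant $K$, depending only on $n$, $M$, and $\lambda$, such that in every slot, with $\xi=K(\epsilon U+R+1)$,*
$$|w_i-Z_{i,l}|\le\xi\qquad\text{for all }i\text{ and }1\le l\le M,\tag{7}$$
$$\sum_iw_iD_i\ge\sum_j\max_kw_kC_{k,j}-5n\xi.\tag{8}$$

*Proof.* Let $z=Z_{i,l}(t)$. Since the queue is FIFO,
$$A_i(t-z+1,t)\le Q_i\le A_i(t-z,t)+M.$$
This also holds when $Q_i<l$, in which case $z=0$. The definition of $R$ and the bounds $Q_i-R\le X_i\le Q_i$ now give
$$(\lambda_i-\epsilon)z-2R\le X_i\le(\lambda_i+\epsilon)(z+1)+R+M.$$
The left inequality implies $\epsilon z\le2\epsilon w_i+2R$. Hence
$$|X_i-\lambda_iz|\le2\epsilon w_i+4R+M+2\lambda_i.$$
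Since $w_i\le U/\sqrt{\lambda_i}$, this proves (7) for a suitable $K$. We also take $K\ge n/\min_i\lambda_i$, so that $Q_i<n$ implies $w_i\le\xi$.

Let $v_j=w_i$ if server $j$ transmits a packet of $Q_i$, and let $v_j=0$ if it transmits nothing. Then $\sum_jv_j=\sum_iw_iD_i$. Suppose that $j$ is connected to a queue $k$, and take $r\in\Gamma_j$. By (7),
$$w_k\le W_k+\xi\le W_r+\xi\le Z_{r,M}+3\xi.$$
If $Q_r<M$, then $Z_{r,M}=0\le v_j$. Otherwise $j$ is allocated to a connected queue $i$ satisfying (4), and
$$Z_{r,M}\le W_i\le w_i+\xi\le v_j+2\xi.$$
For the last step, either $v_j=w_i$, or the queue runs out of packets, in which case $Q_i<n$ and $w_i\le\xi$. In all cases $w_k\le v_j+5\xi$. Maximizing over $k$ and summing over $j$ proves (8). ∎

**The drift.** Put $\Delta_i(t)=\lambda_i+\epsilon-D_i(t)$. We have
$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t+1),\qquad B_i(t+1)\ge B_i(t)+A_i(t+1)-\lambda_i-\epsilon.$$
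The arrivals cancel on subtraction, so $X_i(t+1)\le|X_i(t)+\Delta_i(t)|$. Thus
$$U(t+1)-U(t)\le Y(t):=\|X+\Delta\|-\|X\|.$$
Here $|Y|\le\|\Delta\|\le K_0$, for a constant $K_0$ depending only on $n$ and $\lambda$. When $U>0$, we also have
$$Y\le\frac{\|X+\Delta\|^2-U^2}{2U}\le\frac{\sum_iw_i\Delta_i+K_0^2/2}{U}.$$

For $t\ge1$, let $\mathcal H_t$ be the history up to and including the arrivals of slot $t$, but not its connectivity. Let $\bar\lambda=\max_i\lambda_i$ and $\eta=\gamma/(6\sqrt{\bar\lambda})$. By (8), (5), and the bound $U\le\sqrt{\bar\lambda}\sum_iw_i$,
$$\mathbf E\Big[\sum_iw_i\Delta_i\,\Big|\,\mathcal H_t\Big]\le-\frac\gamma2\sum_iw_i+5n\xi\le-3\eta U+5n\xi.$$
Now choose $\epsilon$ so small that $5nK\epsilon\le\eta$. With $K_1=5nK+K_0^2/2$, we obtain
$$\mathbf E[Y(t)\mid\mathcal H_t]\le-2\eta+K_1\frac{R(t)+1}{U(t)}\qquad\text{when }U(t)>0.\tag{9}$$

**Recurrence.** Take $\rho$ from Lemma 8 with $\delta=\eta/(2K_0+2\eta)$. Call slot $t$ *calm* if $R(t)\le\rho$ and $U(t)\le K_1(\rho+1)/\eta$. By (9) and $|Y|\le K_0$,
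$$\mathbf E[Y(t)\mid\mathcal H_t]\le-\eta+(K_0+\eta)\big(\mathbb 1_{\{R(t)>\rho\}}+\mathbb 1_{\{t\text{ calm}\}}\big).\tag{10}$$
On the other hand, $\sum_{t=1}^TY(t)\ge-U(1)$. The differences $Y(t)-\mathbf E[Y(t)\mid\mathcal H_t]$ are bounded martingale differences, so their average tends to zero almost surely [15]. Averaging (10) therefore shows that the calm slots almost surely have lower density at least $\eta/(K_0+\eta)-\delta=\delta$.

In a calm slot, the queue lengths are bounded because $Q_i\le X_i+\rho$, and the delays are bounded by (7). Once $t$ exceeds this delay bound, every packet present arrived after slot $0$, and $R(t)\le\rho$ bounds the ranks as well. None of these bounds depends on the initial state. So there is a finite set $\mathcal S$ of states that is almost surely visited with positive lower density, from every initial state.

In a countable Markov chain, the visits to a state that is not positive recurrent almost surely have density zero [15]. Hence the chain almost surely reaches a positive recurrent state in $\mathcal S$. The system is stable. ∎

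## Appendix G. Proof of Theorem 6

Stage 2 does not undo stage 1, so a hybrid policy is an OPF policy.

A server used in stage 1 is matched to one of the $n$ oldest packets. That packet is at least as old as the $n$-th packet of any queue holding $n$ or more packets. So the server satisfies (4) with $M=n$. The stage-2 servers satisfy (4) by definition, and the condition only weakens as $M$ grows. Hence the policy is also an MWF policy, and Theorems 2 and 5 apply. ∎

## Appendix H. Proof of Theorem 7

**Stage 1.** Let $\mathcal M$ be the maximum-weight matching. Packets in the same queue have the same neighbors, so $\mathcal M$ serves each queue in FIFO order.

Suppose that a matching $\mathcal N$ covers exactly the $k$ oldest packets, and that $\mathcal M$ misses one of them, say $x$. Exchange edges along the alternating path of $\mathcal M\triangle\mathcal N$ that starts at $x$. This covers $x$ and uncovers at most one packet. Such a packet is not covered by $\mathcal N$, so it is lighter than $x$. The total weight increases, which is a contradiction. Thus stage 1 is an OPF policy.

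**Stage 2.** Suppose that server $j$ is left for stage 2, that $r\in\Gamma_j(t)$, and that $Q_r(t)\ge n$. Stage 1 served at most $n-1$ packets, so the HOL delay of $Q_r$ is still at least $Z_{r,n}(t)$. The queue $i$ chosen by $j$ has a remaining HOL delay at least this large. Hence $W_i(t)\ge Z_{r,n}(t)$, which is (4) with $M=n$. The policy is therefore hybrid, and Theorem 6 applies.

**Complexity.** The $n$ oldest packets can be found by sorting the first $n$ packets of each queue, in $O(n^2\log n)$ time. The algorithm of Spencer and Mayr [13] finds a maximum vertex-weighted matching in a graph with $v$ vertices and $m$ edges in $O(m\sqrt v\log v)$ time. Here $v\le2n$ and $m\le n^2$. Stage 2 takes $O(n^2)$ time, so the total is $O(n^{2.5}\log n)$. ∎
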